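# An Exact Conditioning Threshold for Saddle Avoidance by a Curvilinear Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the iteration $x:=x+p$ in $R^n$, $n\ge3$, where $(H+\mu I)p=-g$ and $H+\mu I$ is kept positive definite with condition number at most $\kappa$. We find exactly how large $\kappa$ must be to stop the iterates being trapped by a compact set of strict saddles whose largest positive curvature is at most $\rho$ times their largest negative curvature in size.

If $\kappa(1+\rho/\kappa)^{n-2}\le(1+\rho)^{n-2}$, there is a smooth function with such a set that traps an open set of starting points, however $\mu$ is chosen. Otherwise, for every function with Lipschitz Hessian, the iteration with the smallest permitted $\mu$ is trapped near such a set only from a set of measure zero. For fixed $\rho$ the threshold is therefore exponential in $n$. We also find the threshold for damped steps, where it can be linear in $n$.

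'Now, *here*, you see, it takes all the running *you* can do, to keep in the same place.'

*Through the Looking-Glass*
Lewis Carroll

**Keywords:** Non-convex optimization; Curvilinear search; Condition number; Saddle points.

## 1 Introduction and Context

Let $f:R^n\to R$ have gradient $g$ and Hessian $H$, and let $\lambda$ and $\Lambda$ be the least and greatest eigenvalues of $H$. A long-established way to minimize $f$ where it is not convex [4, 6] is to take the step $p$ given by

$$(H+\mu I)p=-g,\qquad \mu>-\lambda. \tag{1}$$

Bartholomew-Biggs, Beddiaf and Christianson [2] search along the curve $p(\mu)$, keeping the condition number of $H+\mu I$ within a fixed limit $\kappa_{max}$. They show that this search, their Algorithm 4.1, drives $g$ to zero, and that rough estimates of $\lambda$ and $\Lambda$ are enough for the purpose. In case an iterate should happen to land on a saddle, they add a search along an eigenvector. With that safeguard, and a bounded basin of descent, they obtain a subsequence converging to a second order stationary point.

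It is natural to hope that the safeguard is needed only after such an accident, since (1) amplifies every component of negative curvature. Gradient descent with a small step converges to a strict saddle only from a null set of starting points [7, 12]. The same holds for a modified line search and for many variable step sizes [9, 10]. The failures exhibited in [14] and [9, Remark 6] are accidents of just this kind, in which one step collapses an open set onto a null set. Escape can also be very slow [3], and Newton-like methods have been designed to speed it up [13].

The avoidance theorems of [7, 9, 10, 12] concern sequences that converge. As Muşat and Boumal point out [9, Remark 4], they do not cover a sequence that merely accumulates at saddles. The hypotheses of [2] allow such sequences, and we show that their fate is decided by the conditioning limit.

Call a stationary point a *$\rho$-saddle* if $\lambda<0\le\Lambda\le\rho|\lambda|$. Theorem 5.1 says that compact sets of $\rho$-saddles can trap the iteration (1), with condition numbers limited to $\kappa>1$, if and only if

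$$\kappa\,(1+\rho/\kappa)^{n-2}\le(1+\rho)^{n-2}. \tag{2}$$

When (2) holds, one $C^\infty$ function and one open set of starting points defeat every rule for choosing $\mu$, even a random rule or one that knows $f$ in advance. When (2) fails, the smallest permitted shift is trapped only from a null set, for any function with Lipschitz Hessian.

The threshold is $\kappa=\rho^2$ when $n=4$ and $\rho>1$, and it is asymptotic to $(1+\rho)^{n-2}$ for large $n$. With $\rho=1$, a limit of $10^{16}$ is too small as soon as $n\ge56$. We know of no earlier published bound, in either direction, on the conditioning that saddle avoidance requires.

Three further conclusions follow.

(1) The exponential growth comes from taking the whole step to the curve. If $p$ may be multiplied by $1/(n-2)$, a condition number of order $n(1+\rho)$ suffices (Lemma 2.5 and Theorem 5.1).

(2) Rough eigenvalue estimates do not suffice for saddle avoidance. If every shift exceeds $|\lambda|$ by a fixed relative margin, the margin must be exponentially small in $n$. A ten percent margin is trapped in $R^7$ with $\rho=1$ (Theorem 5.2).

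(3) Even with the safeguard, the subsequence in [2, Theorem 5.4] cannot be improved to a statement about all limit points, for any $\kappa_{max}$ when $n\ge4$. This fails on an open set of starting points (Theorem 5.5).

We assume exact arithmetic throughout. The examples are smooth but not analytic. The positive results are local: they say that a trapped run must land on a null set, and do not exclude a distant step that puts it there.

Several ingredients are borrowed. Spiral valleys that prevent convergence are classical [11, 1]. Averaging expansion against contraction around a circuit is familiar from heteroclinic cycles [8], and [10, Remark 2.7] observes that a product of unstable maps need not be unstable. Lemma 4.3 adapts a convergence principle of Hale and Raugel [5], using the finite length argument of [1].

Section 2 defines the threshold. Section 3 builds the trap, and Section 4 shows that none exists above the threshold. Section 5 assembles the theorems and applies them to the algorithms of [2]. Section 6 discusses their scope.

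### Useful Constants

| Symbol | Defined in |
|---|---|
| $\kappa,\alpha,\tau,\mu_\kappa$ | Definition 2.1 |
| $\rho$ | Definition 2.2 |
| $\ell$ | Lemma 2.3 |
| $\nu,A,B,D$ | Definition 2.4 |
| $\kappa^*$ | Lemma 2.5 |
| $m,W,w,\Gamma$ | start of Section 3 |
| $R_i,\ G_i$ | Lemmas 3.3, 3.4 |
| $\kappa_0,\beta,\bar\kappa$ | before Theorem 5.3 |

## 2 Preliminaries

Fix $n\ge3$, $\kappa>1$, $\rho>0$ and $0<\alpha\le1$. Norms are Euclidean, and "null" refers to Lebesgue measure.

**Definition 2.1** *A $(\kappa,\alpha)$-step from $x$ leads to $x^+=x+p$, where*

$$(H+\mu I)p=-\tau g,\qquad \alpha\le\tau\le1,$$

*and $H+\mu I$ is positive definite with condition number at most $\kappa$. When $\Lambda>\lambda$, the requirement on $\mu$ is*

$$\mu\ge\mu_\kappa:=-\lambda+\frac{\Lambda-\lambda}{\kappa-1}.$$

The curvilinear search is the case $\alpha=1$.

**Definition 2.2** *A $\rho$-saddle is a point where $g=0$ and $\lambda<0\le\Lambda\le\rho|\lambda|$.*

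Near a stationary point, a step multiplies an eigencomponent of curvature $a$ by about $1-\tau a/(\mu+a)$. In a flat direction it acts like gradient descent for a time $h=\tau/\mu$. The useful quantity is the contraction per unit of this time.

**Lemma 2.3** *For $\mu>0$, $\mu+a>0$ and $0<\tau\le1$, put*

$$\ell(a;\mu,\tau)=-\frac{\mu}{\tau}\log\Big(1-\frac{\tau a}{\mu+a}\Big).$$

*Then $\partial\ell/\partial a>0$. Also $\ell$ is non-decreasing in $\mu$ and $\tau$, strictly so if $a\ne0$, and $\ell\ge a\mu/(\mu+a)$.*

*Proof:* Direct integration gives

$$\ell(a;\mu,\tau)=\int_0^1\frac{a\,dt}{1+(1-\tau t)a/\mu}.$$

The function $a/(1+sa)$ has derivative $(1+sa)^{-2}$ in $a$ and $-a^2(1+sa)^{-2}$ in $s$. The coefficient $s=(1-\tau t)/\mu$ decreases with $\mu$ and $\tau$, and is at most $1/\mu$.
*qed.*

So the smallest permitted $\mu$ and $\tau$ give both the greatest expansion and the least contraction per unit time. This is why one example can defeat every rule.

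**Definition 2.4** *Let $\nu=(\kappa+\rho)/(\kappa-1)$, the value of $\mu_\kappa$ when $\lambda=-1$ and $\Lambda=\rho$. Put*

$$A=-\ell(-1;\nu,\alpha),\qquad B=\ell(\rho;\nu,\alpha),$$

$$D=\Big(1+\frac{\alpha(\kappa-1)}{1+\rho}\Big)\Big(1-\frac{\alpha\rho(\kappa-1)}{\kappa(1+\rho)}\Big)^{n-3}.$$

Both $A$ and $B$ are positive, and

$$\log D=\frac{\alpha}{\nu}\big(A-(n-3)B\big). \tag{3}$$

For $\alpha=1$, the inequality $D\le1$ is (2).

**Lemma 2.5** *There is a number $\kappa^*=\kappa^*(n,\rho,\alpha)\ge1$ such that $D\le1$ exactly when $\kappa\le\kappa^*$. It is non-decreasing in $n$ and $\alpha$, and exceeds $1$ exactly when $(n-3)\rho>1$. Moreover:*

*(a) $\kappa^*(4,\rho,1)=\rho^2$ for $\rho\ge1$.*

*(b) $\kappa^*$ decreases to $\max\{1,(n-3)\rho\}$ as $\alpha\to0$.*

*(c) If $n\ge4$ and $\alpha=1/(n-2)$, then $\kappa^*<1+2(n-2)(1+\rho)$.*

*(d) For fixed $\alpha$ and $\rho$, as $n\to\infty$,*

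$$\kappa^*\sim\frac{1+\rho}{\alpha}\Big(1-\frac{\alpha\rho}{1+\rho}\Big)^{-(n-3)}.$$

*Proof:* As $\kappa$ increases from $1$ to $\infty$, $\nu$ decreases from $\infty$ to $1$. By Lemma 2.3, $A-(n-3)B$ then increases strictly from $1-(n-3)\rho$ to $\infty$. It decreases with $n$ and $\alpha$. This proves the opening claims.

For (a), $D\le1$ reduces to $(\kappa-1)(\kappa-\rho^2)\le0$.

For (b), as $\alpha\to0$ the quantity $A-(n-3)B$ increases to $\nu(\kappa-(n-3)\rho)/(\nu+\rho)$.

For (c), the second factor of $D$ exceeds $(1-1/(n-2))^{n-3}>1/e$. The first factor equals $3$ at the stated value of $\kappa$.

For (d), part (b) gives $\kappa^*\to\infty$, and the equation $D=1$ then shows that $\kappa^*$ grows exponentially. Hence $n/\kappa^*\to0$, and replacing $(\kappa-1)/\kappa$ by $1$ changes $D$ by a factor tending to $1$.
*qed.*

The exponent $n-3$ has a simple origin. A sequence that never converges needs two flat directions in which to circulate. Of the remaining $n-2$ directions, at least one is unstable at a strict saddle. If they take turns to be unstable, each expands at rate $A$ for one turn and contracts at rate $B$ for $n-3$ turns. Section 3 realizes this arrangement, and Section 4 shows that no other does better.

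## 3 Trapping Every Choice of $\mu$

In this section $D\le1$. Put $m=n-2$, so that $m\ge2$ and $A\le(m-1)B$. Write $x=(y,z)\in R^2\times R^m$. Let $r,\theta$ be polar coordinates for $y$, with unit vectors $e_r,e_\theta$.

Take smooth functions $\sigma,\omega,b$ of $\theta$ with values in $[0,1]$ and with $b\le1/4$. Here $\sigma$ has period $2\pi$, while $\omega$ and $b$ have period $2\pi/m$. Put $\sigma_i(\theta)=\sigma(\theta-2\pi i/m)$ for $1\le i\le m$. We require that:

- (P1) at every $\theta$, some $\sigma_i$ equals $0$ or $1$;
- (P2) wherever $\omega<1$, every $\sigma_i$ equals $0$ or $1$, and at most one equals $1$;
- (P3) $\sigma=\omega=0$ on some interval.

Direction $z_i$ will be unstable where $\sigma_i=1$, and $\omega$ will hurry the iterates through the changeovers. The function $b$ is needed only for Theorem 5.5.

Our main choice is the *overlapping profile*. Fix $0<d<\pi/(4m)$, and let $\operatorname{dist}\theta$ be the distance from $\theta$ to the nearest multiple of $2\pi/m$.

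- Take $\sigma=1$ on $[0,2\pi/m]$ and $\sigma=0$ outside $[-d,2\pi/m+d]$, modulo $2\pi$.
- Take $\omega=1$ where $\operatorname{dist}\theta\le d$, and $\omega=0$ where $\operatorname{dist}\theta\ge2d$.
- Take $b=0$.

Then (P1)–(P3) hold, and $\max_i\sigma_i=1$ everywhere.

For real $\theta\ge4$ define

$$W=e^{-\sqrt\theta},\qquad w=1-b+\sqrt\theta\,\omega,\qquad E(\theta)=\int_\theta^\infty Ww\,dt,\qquad \Gamma=\frac{(1+\theta^{-1/4})^2}{Ww}.$$

The equation

$$r=1+(\theta+v)^{-1/4},\qquad \theta>4,\quad |v|<2,$$

describes a strip in the $y$-plane that spirals onto the unit circle. Since $4<2\pi$, the strip does not overlap itself, and $(\theta,v)$ are smooth coordinates on it. On the strip, $\theta$ always means this unwrapped angle.

Let $\chi(\theta,v)$ be a product of smooth cutoffs in $\theta$ and $v$. It equals $1$ for $\theta\ge6$, $|v|\le1/2$, and vanishes for $\theta\le5$ or $|v|\ge1$. Put $\phi=\chi\,(E+Wv^2)$ on the strip and $\phi=0$ elsewhere. On the region $1/2\le r\le2$, $\|z\|\le1$, define

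$$f(y,z)=\phi(y)+\frac12\sum_{i=1}^m a_i(y)z_i^2,\qquad a_i=\rho r(1-\sigma_i)-\sigma_i. \tag{4}$$

Use a further cutoff to extend $f$ so that it equals $\|x\|^2/2$ outside a ball. Let $Z$ be the circle $r=1$, $z=0$.

Below, $c$ and $C$ denote positive constants depending only on $n,\kappa,\rho,\alpha$ and the profile. We write $O^*(X)$ for a quantity bounded by $C\theta^CX$.

**Lemma 3.1** *The function $f$ is $C^\infty$. On $Z$ we have $g=0$ and $H=\operatorname{diag}(0,0,a_1,\dots,a_m)$. For the overlapping profile, every point of $Z$ is a $\rho$-saddle with $\lambda=-1$.*

*Proof:* On the strip $v=(r-1)^{-4}-\theta$, so every derivative of $\theta$ and $v$ with respect to $y$ is bounded by a power of $\theta$. Hence every derivative of $\phi$ is $O^*(W)$. This tends to zero faster than any power of $r-1$, so $\phi$ is smooth and all its derivatives vanish on $r=1$. The rest follows from (4), since $-1\le a_i\le\rho$ on $Z$.
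*qed.*

For a large number $\Theta$, let

$$U_0=\{\theta>\Theta,\ |v|<\theta^{-7/4},\ \|z\|<W^2\}.$$

All estimates below hold once $\Theta$ is large enough. On $U_0$,

$$g=(\nabla\phi,0)+O^*(W^2),\qquad H=\operatorname{diag}(0,0,a_1,\dots,a_m)+O^*(W). \tag{5}$$

It follows that $g=O^*(W)$ and $Hg=O^*(W^2)$.

Put $c_0=\min\{1,\rho\}/(4(\kappa-1))$. Call a shift *admissible* at a point of $U_0$ if

$$\mu\ge c_0,\qquad \mu+\lambda\ge c_0,\qquad \mu\ge\nu\ \text{ whenever }\lambda\le-1\text{ and }\Lambda\ge\rho. \tag{6}$$

Every $\mu\ge\mu_\kappa$ is admissible. Indeed, (5) and (P1) give $\lambda\le o(1)$ and $\Lambda-\lambda\ge\min\{1,\rho\}-o(1)$, which yield the first two conditions. The third follows from $\mu_\kappa=(\Lambda-\kappa\lambda)/(\kappa-1)$.

**Lemma 3.2** *From $x\in U_0$ take a step with admissible $\mu$ and with $\alpha\le\tau\le1$. Put $h=\tau/\mu$. Then*

*(a) $\Gamma(\theta)(\theta^+-\theta)=h\,(1+O(\theta^{-7/4}))$;*

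*(b) $|v^+|<(\theta^+)^{-7/4}$;*

*(c) $|z_i^+|\le|z_i|\exp\big(-h\,\ell(a_i;\mu,\tau)+hO^*(W)\big)$.*

*Proof:* By (6), $h\le C$ and $\|(H+\mu I)^{-1}\|\le C/\mu$. Therefore $p=hO^*(W)$ and

$$Hp=-\tau(H+\mu I)^{-1}Hg=hO^*(W^2).$$

Since $p=-hg-Hp/\mu$, the planar part of the step is

$$p_y=-h\nabla\phi+hO^*(W^2).$$

The step is far shorter than the width of the strip, so Taylor's theorem applies to the coordinates $\theta$ and $v$.

Put $P=4(\theta+v)^{5/4}$. Then $\nabla\theta=e_\theta/r$ and $\nabla v=-Pe_r-e_\theta/r$. Consequently

$$\nabla\phi=-W\Big(2vP\,e_r+\frac{\tilde w}{r}\,e_\theta\Big),\qquad \tilde w=w+2v+\frac{v^2}{2\sqrt\theta}. \tag{7}$$

This gives

$$\theta^+-\theta=hW\tilde w/r^2+hO^*(W^2),\qquad v^+=(1-2hWP^2)\,v+O(hW\sqrt\theta).$$

Now $w\ge3/4$, $\tilde w=w+O(\theta^{-7/4})$ and $r=1+\theta^{-1/4}+O(\theta^{-3})$. Part (a) follows.

For (b), we have $0<2hWP^2<1$ and $2P^2\ge\theta^{5/2}$, so

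$$|v^+|\le\theta^{-7/4}-hW(\theta^{3/4}-C\sqrt\theta).$$

By (a), $(\theta^+)^{-7/4}\ge\theta^{-7/4}-ChW$, which is larger.

For (c), the row of the linear system belonging to $z_i$ is

$$(\mu+a_i)(z_i^+-z_i)+z_i\,\nabla a_i\cdot p_y=-\tau a_iz_i.$$

Since $\mu+a_i\ge\mu+\lambda\ge c_0$, we obtain

$$z_i^+=z_i\Big(1-\frac{\tau a_i}{\mu+a_i}+hO^*(W)\Big).$$

The term $1-\tau a_i/(\mu+a_i)$ equals $\exp(-h\ell(a_i;\mu,\tau))$. It is at least $\min\{1,\mu/(\mu+a_i)\}\ge c$, so the error can be moved into the exponent.
*qed.*

Thus $\Gamma$ is the time taken per unit of angle, whichever shifts are used. We next bound the rates $\ell$ by functions of the angle alone.

**Lemma 3.3** *Put $S_i=B\sum_{j\ne i}\sigma_j-A\sigma_i$. There are constants $c_1,C_1>0$ such that the functions*

$$R_i(\theta)=S_i+c_1\theta^{-1/4}(1-\sigma_i)-C_1\omega-\theta^{-1/2}$$

*satisfy $\ell(a_i;\mu,\tau)\ge R_i(\theta)+\theta^{-1/2}$ for every step in Lemma 3.2.*

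*Proof:* Lemma 2.3 and (6) give $\ell\ge-C$. So a large $C_1$ deals with the points where $\omega=1$. Elsewhere (P2) leaves two cases.

Suppose exactly one $\sigma_j$ equals $1$. Then $H$ has diagonal entries $-1$ and $\rho r>\rho$, so $\mu\ge\nu$ by (6). If $i=j$, Lemma 2.3 gives $\ell\ge-A=S_i$. If $i\ne j$, it gives

$$\ell\ge\ell(\rho r;\nu,\alpha)\ge B+c(r-1)\ge S_i+c_1\theta^{-1/4}$$

for small $c_1$.

Suppose instead that all $\sigma_j$ vanish. Then $S_i=0$ and $\ell\ge\ell(\rho;c_0,\alpha)>0$, which exceeds $c_1\theta^{-1/4}$ for large $\theta$.
*qed.*

The term in $\theta^{-1/4}$ comes from the factor $r$ in (4). It vanishes on $Z$, but it outweighs the cost of the changeovers. This lets us include the borderline case $D=1$.

**Lemma 3.4** *Put $G_i(\theta)=\int_4^\theta\Gamma R_i\,dt$. For large $\theta$,*

$$G_i(\theta)\ge c\,\theta^{-1/4}e^{\sqrt\theta}-C.$$

*Proof:* For large $s$, put

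$$K_s=(1+s^{-1/4})^2e^{\sqrt s},\qquad w_s(t)=1-b(t)+\sqrt s\,\omega(t).$$

On $[s,s+2\pi]$ we have $\Gamma=(K_s/w_s)(1+O(s^{-1/2}))$. The function $w_s$ has period $2\pi/m$, and the $S_i$ are translates of each other by multiples of $2\pi/m$. So, integrating over $[s,s+2\pi]$,

$$\int\frac{S_i}{w_s}=\frac1m\int\frac{\sum_jS_j}{w_s}=\frac{(m-1)B-A}{m}\int\frac{\sum_j\sigma_j}{w_s}\ge0.$$

Also $\omega/w_s\le s^{-1/2}$, and (P3) gives $\int(1-\sigma_i)/w_s\ge c$. Since $R_i$ is bounded,

$$G_i(s+2\pi)-G_i(s)\ge K_s\,(c\,s^{-1/4}-Cs^{-1/2}).$$

Apply this with $s=\theta-2\pi,\theta-4\pi,\dots$, down to a fixed bounded interval. Every increment is positive, and the first has the required size.
*qed.*

**Lemma 3.5** *For all large $\Theta$, the non-empty open set*

$$U=\{\theta>\Theta,\ |v|<\theta^{-7/4},\ |z_i|<e^{-G_i(\theta)}\text{ for all }i\}$$

*is mapped into itself by every step with admissible $\mu$ and $\alpha\le\tau\le1$. If a sequence of such steps starts in $U$ and has $\sum_k1/\mu_k=\infty$, its set of limit points is $Z$.*

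*Proof:* Lemma 3.4 gives $U\subset U_0$. Parts (a) and (b) of Lemma 3.2 preserve the first two inequalities defining $U$.

The functions $R_i$ and $R_i'$ are bounded, and $\Gamma'/\Gamma=O(\sqrt\theta)$. So Lemma 3.2(a) gives

$$G_i(\theta^+)-G_i(\theta)=h\big(R_i(\theta)+O(\theta^{-7/4})\big).$$

Combining this with Lemmas 3.2(c) and 3.3,

$$|z_i^+|e^{G_i(\theta^+)}\le|z_i|e^{G_i(\theta)}\exp\big(-h(\theta^{-1/2}-C\theta^{-7/4})\big)<1.$$

Hence $x^+\in U$.

The angles $\theta_k$ increase. If they were bounded, Lemma 3.2(a) would give $\sum h_k<\infty$, and so $\sum1/\mu_k<\infty$. Therefore $\theta_k\to\infty$, with increments tending to zero, while $r_k\to1$ and $z_k\to0$.
*qed.*

## 4 Escaping above the Threshold

Now let $f$ be any function with locally Lipschitz Hessian, and let $Z$ be any compact set of its $\rho$-saddles. Let $\mu(x)$ be a Lipschitz function near $Z$ such that

$$|\lambda|<\mu\le\nu|\lambda|\quad\text{on }Z. \tag{8}$$

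The choice $\mu=\mu_\kappa$ qualifies, because extreme eigenvalues are Lipschitz functions of a symmetric matrix and $0\le\Lambda\le\rho|\lambda|$ on $Z$. Near $Z$ define

$$Q(x)=\alpha(H+\mu I)^{-1},\qquad T(x)=x-Q(x)g(x).$$

In this section constants may depend on $f$, $Z$ and the function $\mu$.

**Lemma 4.1** *For $x_*\in Z$, put $J=I-Q(x_*)H(x_*)$. Then $J$ is symmetric and positive definite, and has an eigenvalue greater than $1$. As $x,x'\to x_*$,*

$$T(x)-T(x')=J(x-x')+o(\|x-x'\|). \tag{9}$$

*There is a bounded open neighbourhood $V$ of $Z$ on which $T$ is locally bi-Lipschitz and*

$$f(x)-f(T(x))\ge c\,\|g(x)\|\,\|T(x)-x\|. \tag{10}$$

*Proof:* The eigenvalues of $J$ are $1-\alpha\lambda_j/(\mu+\lambda_j)$, where the $\lambda_j$ are those of $H(x_*)$. They are positive, and exceed $1$ when $\lambda_j<0$. Next,

$$T(x)-T(x')=x-x'-Q(x)\big(g(x)-g(x')\big)-\big(Q(x)-Q(x')\big)g(x').$$

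Since $Q$ is locally Lipschitz and $g(x')\to0$, this gives (9), and with it the local bi-Lipschitz property.

For $p=T(x)-x$, the decrease in the quadratic model is

$$\Delta q=\Big(\frac1\alpha-\frac12\Big)p^T(H+\mu I)p+\frac\mu2\|p\|^2\ge c\|p\|^2.$$

The true decrease differs from this by $O(\|p\|^3)$. Near $Z$, the norms $\|p\|$ and $\|g\|$ are small and comparable, so (10) follows.
*qed.*

Call an orbit of $T$ *trapped* if it stays in $V$ and all its limit points lie in $Z$. By Lemma 4.1, the preimage in $V$ of a null set is null. So any set of points whose orbits stay in $V$ and eventually enter a fixed null set is itself null.

Convergent orbits are handled by the usual cone argument.

**Lemma 4.2** *The starting points of convergent trapped orbits form a null set.*

*Proof:* Fix $x_*\in Z$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $J$ with eigenvalue greater than $1$. Let $1+4\epsilon$ be the least such eigenvalue. Choose an open ball about $x_*$ on which the error in (9) is at most $\epsilon\|x-x'\|$.

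Suppose two points of the ball have difference $\xi$ with $\|\Pi\xi\|>\|(I-\Pi)\xi\|$. Then the difference $\xi^+$ of their images satisfies

$$\|\Pi\xi^+\|\ge(1+2\epsilon)\|\Pi\xi\|>\|(I-\Pi)\xi^+\|.$$

The inequality therefore persists and the difference grows geometrically, so the two orbits cannot both remain in the ball.

The points whose orbits do remain in the ball thus lie on a Lipschitz graph over $\ker\Pi$, which is null. Finitely many such balls cover $Z$, and every convergent trapped orbit eventually remains in one of them.
*qed.*

**Lemma 4.3** *If a trapped orbit does not converge, then $H$ has nullity at least $2$ at each of its limit points.*

*Proof:* The steps $p_k$ tend to zero, so the set $\Omega$ of limit points is compact and connected. It has more than one point. By (10), $f(x_k)$ decreases strictly to a value $f_*$, and $f=f_*$ on $\Omega$. No point of $\Omega$ has nullity $0$, since it would be an isolated stationary point.

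Suppose $x_*\in\Omega$ has nullity $1$. Take orthonormal coordinates $(s,\xi)\in R\times R^{n-1}$ centred at $x_*$, with $s$ along the kernel. By the implicit function theorem, the solutions of $\partial_\xi f=0$ near $x_*$ form a $C^1$ curve $\xi=\zeta(s)$. This curve contains all nearby points of $\Omega$.

If the curve had points outside $\Omega$ arbitrarily close to $x_*$ on both sides, connectedness would force $\Omega=\{x_*\}$. So $\Omega$ contains a short arc of the curve. Let $x'$ be an interior point of that arc. On the arc $f=f_*$ and $g=0$, and $\partial_\xi^2f$ is invertible. Hence in a ball about $x'$,

$$|f-f_*|\le C\|\xi-\zeta(s)\|^2\le C'\|g\|^2.$$

Put $\delta_k=f(x_k)-f_*>0$. While $x_k$ is in this ball, (10) gives

$$\sqrt{\delta_k}-\sqrt{\delta_{k+1}}\ge\frac{\delta_k-\delta_{k+1}}{2\sqrt{\delta_k}}\ge c\|p_k\|.$$

Start from an index at which $x_k$ is very close to $x'$ and $\delta_k$ is very small. Summing shows that the orbit never leaves the ball and has finite length. It therefore converges, a contradiction.
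*qed.*

The remaining orbits are excluded because $T$ expands volume near their limit points.

**Lemma 4.4** *If $D>1$, the starting points of non-convergent trapped orbits form a null set.*

*Proof:* Let $Z_2$ be the compact set of points of $Z$ at which the nullity is at least $2$. At such a point,

$$\log\det J=-\frac{\alpha}{\mu}\sum_j\ell(\lambda_j;\mu,\alpha).$$

Scaling $H$ and $\mu$ together does not change $J$, so we may suppose that $\lambda=-1$. Then $\mu\le\nu$ by (8). One eigenvalue is $-1$, two are $0$, and the other $n-3$ are at most $\rho$. By Lemma 2.3 and (3),

$$\sum_j\ell(\lambda_j;\mu,\alpha)\le-A+(n-3)B<0.$$

By compactness, $\det J\ge1+2\epsilon$ on $Z_2$ for some $\epsilon>0$.

By (9), near any point of $Z_2$ the map $J^{-1}T$ has an inverse with Lipschitz constant as close to $1$ as we please. So each point of $Z_2$ has a neighbourhood on which $T$ multiplies the measure of every Borel set by at least $1+\epsilon$.

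Also $T$ is injective on some neighbourhood of $Z_2$. Otherwise there would be pairs $x_j\ne x_j'$ with equal images, converging to points $x,x'\in Z_2$. Since $T$ fixes $Z_2$ pointwise we would have $x=x'$, contradicting local injectivity.

Hence there is an open neighbourhood $V_2\subset V$ of $Z_2$ on which $T$ is injective and multiplies measure by at least $1+\epsilon$. The set

$$N_2=\{x:T^k(x)\in V_2\text{ for all }k\ge0\}$$

is Borel, has finite measure, and satisfies $T(N_2)\subset N_2$. It must therefore be null. By Lemma 4.3, every non-convergent trapped orbit enters $N_2$.
*qed.*

## 5 Choosing $\kappa_{max}$

The two halves now meet exactly.

**Theorem 5.1** *Let $n\ge3$, $\kappa>1$, $\rho>0$ and $0<\alpha\le1$.*

*(a) Suppose $\kappa\le\kappa^*(n,\rho,\alpha)$. There is a $C^\infty$ function $f$, equal to $\|x\|^2/2$ outside a ball, with a circle $Z$ of $\rho$-saddles on which $\lambda=-1$, and with the following property. Every neighbourhood of $Z$ contains a non-empty open set $U$ such that every sequence of $(\kappa,\alpha)$-steps starting in $U$ stays in $U$ and has $\lambda(x_k)\le-1$ for all $k$. If $\sum1/\mu_k=\infty$, its set of limit points is $Z$.*

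*(b) Suppose $\kappa>\kappa^*(n,\rho,\alpha)$. Let $f$ have locally Lipschitz Hessian, and let $Z$ be a compact set of its $\rho$-saddles. Then $Z$ has a neighbourhood $V$ such that, for the iteration with $\mu=\mu_\kappa$ and $\tau=\alpha$, the starting points whose orbits stay in $V$ and have all their limit points in $Z$ form a null set.*

*Proof:* For (a), take the overlapping profile and apply Lemmas 3.1 and 3.5. The set $U$ shrinks towards $Z$ as $\Theta$ increases. At each point of $U$ some diagonal entry of $H$ equals $-1$, so $\lambda\le-1$. Part (b) is Lemmas 4.2 and 4.4.
*qed.*

A cautious estimate of $\lambda$ limits the conditioning in the same way as $\kappa_{max}$ does.

**Theorem 5.2** *Let $n\ge3$ and $\rho,\delta>0$, and consider undamped steps. If*

$$(1+\delta)^{n-2}\le\delta\,(1+\delta+\rho)^{n-3}, \tag{11}$$

*then the conclusion of Theorem 5.1(a) holds for all sequences with $\mu_k\ge(1+\delta)|\lambda(x_k)|$. Otherwise the conclusion of Theorem 5.1(b) holds for the rule $\mu=(1+\delta)|\lambda|$.*

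*Proof:* Put $\alpha=1$ and $\kappa=1+(1+\rho)/\delta$. Then $\nu=1+\delta$, and (11) says that $D\le1$. For the overlapping profile $\lambda\le-1$ on $U_0$. So the stated shifts have $\mu\ge\nu$ and $\mu+\lambda\ge\delta\ge c_0$, and are admissible. Lemma 3.5 applies. For the converse, the stated rule satisfies (8).
*qed.*

By Lemma 2.5(d), the critical margin is asymptotic to $(1+\rho)^{-(n-3)}$. With $\delta=0.1$, inequality (11) holds for $n=7$, $\rho=1$, and for $n=4$, $\rho=11$. On these examples the estimate $\tilde\lambda=1.1\lambda$ is within the tolerance of [2, Lemma 4.3]. Shifts with a fixed relative margin also appear in regularized Newton methods such as [15].

We now turn to Algorithm 4.1 of [2], run with exact eigenvalues. Write $\Delta f$ and $\Delta q$ for the decreases in $f$ and in its quadratic model. A well-conditioned shift is *big enough* if $\Delta f\ge\eta_2\Delta q$, and *small enough* if $\Delta f\le\eta_1\Delta q$, where $0<\eta_2<\eta_1<1$.

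When $H$ is not positive definite and $\Lambda>\lambda$, the first trial is $\mu_{\kappa_0}$, where $1<\kappa_0<\kappa_{max}$. If this is big enough, $\mu+\lambda$ is repeatedly multiplied by a fixed $\beta\in(0,1)$, until the shift is small enough or the condition number exceeds $\kappa_{max}$. The last usable trial is accepted. If the first trial is not big enough, $\mu+\lambda$ is divided by $\beta$ until it is. When $H$ is positive definite, the search starts from $\max\{0,\mu_{\kappa_{max}}\}$ and can only increase $\mu$.

Every accepted step is a $(\kappa_{max},1)$-step. Let $\bar\kappa$ be the largest of the numbers $1+(\kappa_0-1)\beta^{-j}$, $j\ge0$, that does not exceed $\kappa_{max}$.

**Theorem 5.3** *Let $\kappa^*=\kappa^*(n,\rho,1)$, and run Algorithm 4.1 of [2] without the eigenvector search.*

*(a) If $\kappa_{max}\le\kappa^*$, take $f$, $Z$ and $U$ from Theorem 5.1(a) with $\kappa=\kappa_{max}$ and $\alpha=1$. Every run starting in $U$ has $\lambda(x_k)\le-1$ for all $k$, and its set of limit points is $Z$.*

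*(b) Suppose $\bar\kappa>\kappa^*$, which holds if $\beta(\kappa_{max}-1)\ge\kappa^*-1$. For $f$ and $Z$ as in Theorem 5.1(b), there is a null set $N$ such that every bounded run with all its limit points in $Z$ eventually lies in $N$.*

*Proof:* For (a) it is enough to show that the accepted shifts are bounded. Let $M$ bound $\|H\|$ on $R^n$. For $\mu>M$,

$$\Delta q\ge(\mu-M/2)\|p\|^2,\qquad |\Delta f-\Delta q|\le M\|p\|^2.$$

So every shift above some constant is well-conditioned and big enough. The first trial is bounded, and each increase multiplies $\mu+\lambda$ by $1/\beta$. Hence the accepted shift is bounded.

For (b), consider a point near $Z$ with $g\ne0$. For every well-conditioned shift, $p$ is small, $\Delta q\ge c\|p\|^2$ and $\Delta f-\Delta q=O(\|p\|^3)$. Each such trial is thus big enough and not small enough. The search continues to the conditioning limit and accepts $\mu_{\bar\kappa}$. Apply Theorem 5.1(b) with $\kappa=\bar\kappa$.
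*qed.*

Finally we restore the safeguard. The algorithm of [2, Theorem 5.4] keeps a tolerance $\varepsilon>0$ and proceeds as follows.

- If $\|g\|\ge\varepsilon$, it uses the curvilinear search.
- If $\|g\|<\varepsilon$ and $\lambda\le-\varepsilon$, it uses the eigenvector search.
- Otherwise it halves $\varepsilon$ and tests again.

We can disarm the test by making the gradient smallest on short arcs where there is almost no negative curvature. For this we use a *gapped profile*, again with $0<d<\pi/(4m)$.

- Take $\sigma=1$ on $[2d,2\pi/m-2d]$ and $\sigma=0$ outside $[d,2\pi/m-d]$, modulo $2\pi$.
- Take $\omega=1$ where $d\le\operatorname{dist}\theta\le2d$, and $\omega=0$ where $\operatorname{dist}\theta\le d/2$ or $\operatorname{dist}\theta\ge3d$.
- Take $b$ supported where $\operatorname{dist}\theta\le d/2$, with $|b'|\le1/4$ and $0<b_0:=\max b\le1/4$.

Conditions (P1)–(P3) hold, so Lemma 3.5 applies.

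**Lemma 5.4** *For the gapped profile, $\|g\|=Ww\,(1+o(1))$ on $U$. At points of $U$ where $b>0$ we have $\lambda>-\|g\|$.*

*Proof:* The first claim follows from (5) and (7), since $vP=O(\theta^{-1/2})$.

Where $b>0$, the functions $\omega$ and $\sigma_i$ vanish locally. Thus

$$H=\operatorname{diag}(\nabla^2\phi,\ \rho rI)+O(W^2),\qquad w=1-b,\qquad E''\ge-W/4.$$

Let $\xi$ be a unit vector in the plane, and put $t=|\nabla v\cdot\xi|$. Differentiate $E+Wv^2$ twice. Every term that retains a factor $v$ is $o(W)$, because $|v|<\theta^{-7/4}$, $\nabla v=O(\theta^{5/4})$ and $\nabla^2v=O(\theta^{3/2})$. Hence

$$W^{-1}\xi^T\nabla^2\phi\,\xi\ge-\tfrac14-|\xi^T\nabla^2\theta\,\xi|+2t^2-o(1).$$

Now $|\xi^T\nabla^2\theta\,\xi|\le2|\xi\cdot e_r|\le2(1+t)/P$, and $P\to\infty$. So $\lambda\ge-(\frac14+o(1))W$, whereas $\|g\|\ge(\frac34-o(1))W$.
*qed.*

**Theorem 5.5** *Let $n\ge4$, and fix any parameters for the algorithm of [2, Theorem 5.4]. There are a $C^\infty$ function equal to $\|x\|^2/2$ outside a ball, a circle $Z$ of stationary points, and a non-empty open set of starting points with the following property. For any initial $\varepsilon>0$, the eigenvector search is never called, and the set of limit points is $Z$. Moreover $\lambda=-1$ on $Z$, except on arcs whose total length can be made as small as we wish.*

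*Proof:* Take $\alpha=1$, $\kappa=\kappa_{max}$ and $\rho=\sqrt{\kappa_{max}}$. Then $D\le1$ by Lemma 2.5. Use the gapped profile, for which $\lambda=-1$ on $Z$ outside arcs of total length $4md$.

Start at a point of $U$ where $b>b_0/2$. We show by induction that every step is curvilinear, so that the iterates stay in $U$.

If $b(\theta_k)>0$, Lemma 5.4 rules out $\|g\|<\varepsilon\le-\lambda$. The tolerance is therefore halved until $\varepsilon\le\|g_k\|$, and a curvilinear step follows.

If $b(\theta_k)=0$, let $j<k$ be the last index with $b(\theta_j)>b_0/2$. For large $\Theta$ the angular steps are too short to skip an arc on which $b>b_0/2$, so $\theta_k-\theta_j\le2\pi$. Hence $W(\theta_j)/W(\theta_k)=1+o(1)$. Since $\varepsilon$ never increases and $w(\theta_k)\ge1$,

$$\varepsilon\le\|g_j\|\le(1-b_0/2+o(1))\,W(\theta_k)<\|g_k\|.$$

So this step is curvilinear too.

The shifts are bounded, as in the proof of Theorem 5.3(a). Lemma 3.5 now identifies the limit set.
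*qed.*

## 6 Further Developments

The set $U$ is very thin, but it can be placed and enlarged at will. Replacing $f(x)$ by $s^2f(x_c+x/s)$, with $x_c\in U$, preserves the Hessian eigenvalues and rescales every step. For large $s$, the trap of Theorem 5.1(a) then contains any prescribed ball. So for any distribution of starting points fixed in advance, there is a function on which the iteration is trapped with probability as close to $1$ as we like.

There is an unavoidable exchange between conditioning and step length. If $\kappa\ge2$ and $D>1$, Definition 2.4 gives

$$\log\kappa>\frac{\alpha\rho\,(n-3)}{2(1+\rho)}.$$

For fixed $\rho$, a condition number polynomial in $n$ therefore requires damping by a factor $\alpha=O(n^{-1}\log n)$. By Lemma 2.5(b), no fixed amount of damping brings the threshold below $(n-3)\rho$.

The circle of saddles cannot be produced with an analytic function. For analytic $f$, a bounded sequence satisfying (10) converges [1], and Lemma 4.2 then gives the conclusion of Theorem 5.1(b) for every $\kappa$. The threshold measures the cost of working under the weaker smoothness hypotheses of [2].

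Our example uses exact solutions of the linear system, through the multiplicative formula in Lemma 3.2(c). We have not determined how the threshold changes when the system is solved by a truncated conjugate gradient iteration, as [2] proposes for large $n$.
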